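# Sharp bounds on the power and accuracy of the spatial scan test over arbitrary maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A corollary of Zhang and Lin (2017) asserts that the asymptotic local power of the spatial scan test is determined by the population-adjusted strength $\mu$ of the cluster. We show that this is false, and we determine how far it can fail for circular windows. We work in the Gaussian limit of large expected counts and then let the number $m$ of spatial units grow. Consider planar maps whose unit populations differ by a factor of at most $D\le m^{\omega}$, for a fixed $\omega<1$. Up to $o(1)$, the power at level $\alpha$ against any cluster candidate lies between the curves $\alpha+(1-\alpha)\Phi(\mu-b)$ with $b^2=2\log m$ and $b^2=\log(m/D)$. Both curves are attained on a single map. Even when all units have equal populations, two clusters of the same size and relative risk can have powers tending to $1$ and to $\alpha$. For equal populations and $\mu^2=t\log m$ with $t>2$, we also show that the worst-case limiting correlation between the detected cluster and a true candidate cluster is exactly $(t-1)/(t+1)$. Sharp power bounds are obtained in every dimension $d\ge2$.

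*Keywords:* consistency; Gaussian random field; local power; population-adjusted strength; spatial scan statistics

## 1. Introduction

A user of the spatial scan test [9] would like to predict, from the population and the relative risk of a suspected cluster, whether the test will find it. Zhang and Lin [15] derived the limiting distribution of the scan statistic under local alternatives on a fixed map. Their Corollary 2.4, stated without proof, says that two cluster candidates have the same asymptotic power whenever they have the same *population-adjusted strength*. Simulations, however, show that power varies with location [13], and Gangnon [6] relates this to local differences in the number of overlapping windows.

The theory for regular designs supports the corollary when there are many units. For intervals on a grid of $m$ points, Chan and Walther [2] proved that the detection threshold of the scan is $\sqrt{2\log m}$, whatever the extent of the signal. For rectangles on a lattice, Sharpnack and Arias-Castro [11] obtained the limiting power curve, which does not depend on the true rectangle. Kou [8] studied recovery of the true rectangle on a lattice. Other work concerns minimax detection and its attainment by scale-dependent critical values [1,7,14]. We know of no earlier result that gives the range of the power curve, or the worst accuracy of the detected cluster, over irregular maps. These are the two problems solved here.

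A *map* consists of units $S=\{1,\dots,m\}$ with distinct centroids $x_i\in\mathbb R^d$ and populations $n_i>0$. Write $n=\sum_i n_i$, $p_i=n_i/n$, $p_C=\sum_{i\in C}p_i$ and $p_{\min}=\min_i p_i$. The collection $\mathcal C$ of cluster candidates consists of the sets $C=\{i:|x_i-x_j|\le R\}$, with $j\in S$ and $R\ge0$, such that $p_C<1/2$. Thus $\#\mathcal C\le m^2$.

The counts are independent Poisson variables, with means $\theta n_i$ outside the true cluster $T$ and $(1+\nu)\theta n_i$ inside it. The population-adjusted strength of $T$ is
$$
\mu=\nu\sqrt{\theta n\,p_T(1-p_T)}\ \ge 0 .
$$
The hypothesis of [15, Corollary 2.4] is that two clusters have the same $\mu$.

For a nonempty proper subset $C$ of $S$, let $v_C\in\mathbb R^m$ be the unit vector with coordinates $\sqrt{p_i}\,(I_{i\in C}-p_C)/\sqrt{p_C(1-p_C)}$. Put
$$
r(C,T)=\langle v_C,v_T\rangle=\frac{p_{C\cap T}-p_Cp_T}{\sqrt{p_C(1-p_C)p_T(1-p_T)}} . \tag{1.1}
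$$
This correlation measures overlap. It equals $1$ only when $C=T$, and $0<r(C,T)\le\sqrt{p_T/p_C}$ when $T\subseteq C$.

Let $n\to\infty$ with $\theta$, the $p_i$ and $\mu$ fixed. By the central limit theorem and a Taylor expansion [15, Section 2.2], the signed roots of the likelihood ratio statistics converge jointly to
$$
Z_C=\langle v_C,\;W+\mu v_T\rangle,\qquad C\in\mathcal C,\quad W\sim N(0,I_m). \tag{1.2}
$$
Let $\psi(x)=|x|$ for the two-sided test and $\psi(x)=x$ for the hot spot test. Put $M=\max_{C\in\mathcal C}\psi(Z_C)$, and let $c$ be the $1-\alpha$ quantile of $M$ when $\mu=0$. The asymptotic local power is $\beta(T,\mu)=P(M>c)$, and the detected cluster $\hat C$ is the maximizer of $\psi(Z_C)$.

All our results concern the limit (1.2). Write
$$
F_b(\mu)=\alpha+(1-\alpha)\Phi(\mu-b),\qquad a=\sqrt{2\log m},\qquad \kappa=\lceil d/2\rceil .
$$
Suppose that $d\ge2$ and that the populations differ by a factor of at most $D\le m^\omega$, for a fixed $\omega<1/\kappa$. We prove the following as $m\to\infty$, for both versions of the test.

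- For every map and every $T\in\mathcal C$,
$$
F_a(\mu)-o(1)\le\beta(T,\mu)\le F_{b_*}(\mu)+o(1),\qquad b_*^2=\frac{2}{\kappa+1}\log\frac{m}{D^{\kappa}} .
$$
- Both curves are attained by two candidates on one map. For $D=m^\omega$, the worst ratio of squared detection thresholds is therefore $(\kappa+1)/(1-\kappa\omega)$. It equals $2$ in the plane with equal populations.
- If $T\in\mathcal C$ and $\mu\ge(1+\eta)a$ for a fixed $\eta>0$, then $|r(\hat C,T)|\ge(\mu^2-w_*^2)/(\mu^2+w_*^2)-o_p(1)$, where $w_*^2=a^2-b_*^2$. In the plane this bound is sharp.
- If the population satisfies a doubling condition, then $\beta(T,\mu)=F_a(\mu)+o(1)$ for every $T\in\mathcal C$. On such maps the strength does determine the power in the large-map limit.

The mechanism is that many windows can contain $T$ while differing outside it. The largest of their noise terms then adds to the signal.

Section 2 proves the bounds. Section 3 constructs maps that attain them, and Section 4 concludes.

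## 2. Main result

We impose the following conditions.

(a) The dimension $d\ge2$ and the level $\alpha\in(0,1)$ are fixed.

(b) $\max_i n_i/\min_i n_i\le D$, where $1\le D\le m^\omega$ for a fixed $\omega\in[0,1/\kappa)$.

(c) The true cluster satisfies $0<p_T<1/2$.

Throughout, $m$ is large, $L=\log m$ and $\varepsilon=L^{-2}$. The letter $A$ denotes a constant that may change between occurrences. All $o(1)$ and $o_p(1)$ terms are uniform over the maps, clusters and strengths under consideration. Define
$$
K_T=\min\{p_T/p_{\min},\;p_T^{-\kappa}\},\qquad K_*=(mD)^{\kappa/(\kappa+1)} .
$$
Bounding the minimum by a weighted geometric mean gives $1\le K_T\le p_{\min}^{-\kappa/(\kappa+1)}\le K_*$. With a number $K\in[1,K_*]$ we associate
$$
w=\sqrt{2\log K},\qquad b=\sqrt{a^2-w^2}. \tag{2.1}
$$
The choice $K=K_*$ gives $w_*$ and $b_*$. By (b), the ratio $b/a\ge b_*/a$ is bounded away from zero.

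We use two published results.

*The Clarkson–Shor bound* [4]. A set of $N$ points in $\mathbb R^{d+1}$ has at most $A(N+1)^{\kappa}(k+1)^{d+1}$ subsets of size at most $k$ that are cut off by half-spaces, where $A$ depends only on $d$. By the lifting $x\mapsto(x,|x|^2)$, the same bound holds for subsets cut out by balls in $\mathbb R^d$.

*Nazarov's inequality* [3]. The maximum of $N$ centered, jointly Gaussian variables with unit variances falls in a given interval of length $\delta$ with probability at most $\delta(\sqrt{2\log N}+2)$.

### 2.1. Candidates correlated with the cluster

A *net* of $\mathcal A\subseteq\mathcal C$ is a subfamily that contains, for each $C\in\mathcal A$, a set $C'$ with $p_{C\triangle C'}\le\varepsilon p_C$. Let $f_C$ have coordinates $\sqrt{p_i}(I_{i\in C}-p_C)$. Then $\|f_C\|^2\ge p_C/2$ and $\|f_C-f_{C'}\|^2\le p_{C\triangle C'}$. The elementary inequality
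$$
\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|} \tag{2.2}
$$
therefore gives $\|v_C-v_{C'}\|\le 3/L$.

Part (ii) of the next lemma is a weak form of the shallow packing lemma [5,10], and we include a sampling proof.

**Lemma 2.1.** *Assume* (a) *and* (b), *and let $\mathcal A\subseteq\mathcal C$ be nonempty.*

(i) *If every member of $\mathcal A$ is cut out by a ball centered at a unit of $J\subseteq S$, then $\mathcal A$ has a net of size at most $3L^3\,\#J$.*

(ii) *If $C\subseteq U$ and $s\le p_C\le L^9s$ for all $C\in\mathcal A$, then $\mathcal A$ has a net of size at most $L^A(p_U/s)^\kappa$.*

**Proof.** (i) Candidates with a common center are nested, and their shares $p_C$ lie in $[m^{-2},1]$. Cover this range by at most $3L^3$ intervals of the form $[x,(1+\varepsilon)x]$. For each center and each interval, keep one member of $\mathcal A$ if there is one.

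(ii) Let $\mathcal A'$ be a maximal subfamily whose distinct members satisfy $p_{C\triangle C'}>\varepsilon s$. It is a net. Put $\tau=5L^3/s$. Form $Q\subseteq U$ by including each $i\in U$ independently with probability $1-e^{-\tau p_i}$.

The set $Q$ misses each of these symmetric differences with probability at most $m^{-5}$. Hence the sets $C\cap Q$, $C\in\mathcal A'$, are distinct with probability at least $1-1/m$. By Markov's inequality, $\#Q\le4\tau p_U$ with probability at least $3/4$. Also $P\{\#(C\cap Q)>40L^{12}\}\le1/8$ for each $C$. So, with probability at least $3/4$, at least half of the sets $C\cap Q$ have size at most $40L^{12}$.

Fix a $Q$ with all three properties. The Clarkson–Shor bound gives
$$
\#\mathcal A'\le 2A(20L^3p_U/s+1)^\kappa(40L^{12}+1)^{d+1}.
$$
Since $p_U\ge s$, the claim follows. □

As in the one-dimensional argument of [2], we separate the candidates by their correlation with the true cluster. Let
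$$
\mathcal N(T)=\{C\in\mathcal C:|r(C,T)|>\varepsilon\}.
$$
We call $K\in[1,K_*]$ *admissible* for $T$ if $\mathcal N(T)$ has a net of size at most $KL^A$, with $A$ independent of $m$.

**Lemma 2.2.** *Assume* (a), (b) *and* (c).

(i) *Every $C\in\mathcal N(T)$ satisfies $\varepsilon^2p_T/4\le p_C\le4p_T/\varepsilon^2$. If $p_T<\varepsilon^2/2$, then $C$ also meets $T$.*

(ii) *$K=K_T$ is admissible, and hence so is $K=K_*$.*

(iii) *Suppose that the members of $\mathcal N(T)$ that meet $T$ all lie in a set $U$ with $p_U\le L^Bp_T$, for a constant $B$. Then $K=1$ is admissible.*

**Proof.** By (1.1), $|r(C,T)|\le2\max(p_{C\cap T},p_Cp_T)/\sqrt{p_Cp_T}$. So every $C\in\mathcal N(T)$ satisfies
$$
p_{C\cap T}>\tfrac{\varepsilon}{2}\sqrt{p_Cp_T}\qquad\text{or}\qquad p_Cp_T>\varepsilon^2/4 .
$$
Either inequality gives $\min(p_C,p_T)>(\varepsilon^2/4)\max(p_C,p_T)$. Thus $s\le p_C\le s'$, where $s=\varepsilon^2p_T/4$ and $s'=4p_T/\varepsilon^2$. If $p_T<\varepsilon^2/2$, the second inequality is impossible, and the first gives $p_{C\cap T}>s$. This proves (i).

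Since $s'/s\le L^9$, Lemma 2.1(ii) with $U=S$ gives a net of size at most $L^Ap_T^{-\kappa}$. If $p_T\ge\varepsilon^2/2$, this is at most a power of $L$, and both (ii) and (iii) follow.

Assume from now on that $p_T<\varepsilon^2/2$. Then (iii) follows from (i) and Lemma 2.1(ii). For (ii), it remains to find a net of size at most $L^Ap_T/p_{\min}$. Let $J$ be the set of centers of members of $\mathcal N(T)$. For each $j\in J$, choose a member $C_j$ centered at $x_j$.

We use the cone argument of Stone [12]. Fix a unit $i$, and cover $\mathbb R^d$ by $A$ cones with apex $x_i$ and angular diameter at most $\pi/3$. In one cone, consider the centers $x_j$ with $i\in C_j$, and let $x_l$ be the one farthest from $x_i$. Each of them satisfies $|x_j-x_l|\le|x_i-x_l|$, and so belongs to $C_l$. There are therefore at most $s'/p_{\min}$ of them. Summing over the cones and over $i\in T$ gives
$$
s\,\#J\le\sum_{j\in J}p_{C_j\cap T}=\sum_{i\in T}p_i\,\#\{j\in J:i\in C_j\}\le Ap_Ts'/p_{\min}.
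$$
Thus $\#J\le AL^8p_T/p_{\min}$, and Lemma 2.1(i) completes the proof. □

Below we use repeatedly that a standard normal variable exceeds $x\ge0$ in absolute value with probability at most $e^{-x^2/2}$.

**Lemma 2.3.** *Assume* (a) *and* (b), *and let $\mu=0$. Then $M=a+o_p(1)$, $c=a+o(1)$, and $P(|M-c|\le3\varepsilon a)\to0$.*

**Proof.** With probability at least $1-m^{-4}$,
$$
|\langle v_C-v_{C'},W\rangle|\le4\sqrt L\,\|v_C-v_{C'}\|\qquad\text{for all }C,C'\in\mathcal C. \tag{2.3}
$$
By Lemma 2.1(i), $\mathcal C$ has a net of size at most $3mL^3$. A union bound over this net, together with (2.3), shows that with probability tending to one
$$
M\le\sqrt{2\log(3mL^4)}+12/\sqrt L=a+o(1).
$$

Since $p_i\le D/m\to0$, every single unit is a candidate. We have $Z_{\{i\}}=(W_i-\sqrt{p_i}\,\xi)/\sqrt{1-p_i}$, where $\xi=\sum_j\sqrt{p_j}W_j$ is standard normal. Taking the $i$ that maximizes $W_i$ gives $M\ge a-o_p(1)$. This proves the first two claims. By Nazarov's inequality, the last probability is $O(\varepsilon a\sqrt L)=O(1/L)$. □

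Write $G=\langle v_T,W\rangle$ and $W^\circ=W-Gv_T$. These are independent. For real $z$, define
$$
Z_C(z)=\langle v_C,\,zv_T+W^\circ\rangle,\qquad M(z)=\max_{C\in\mathcal C}\psi(Z_C(z)).
$$
At strength $\mu$ we observe $Z_C(\mu+G)$. In particular, $M(G)$ is the null statistic. Moreover,
$$
|Z_C(z)-Z_C(G)|\le\varepsilon|z-G|\qquad\text{for }C\in\mathcal C\setminus\mathcal N(T). \tag{2.4}
$$

**Lemma 2.4.** *Assume* (a), (b) *and* (c). *Let $\mathcal A\subseteq\mathcal C$ have a net of size at most $KL^A$, and put $\tilde w^2=2\log(KL^{A+1})$. With probability tending to one, the following holds for all real $z$ and all $C\in\mathcal A$:*
$$
|Z_C(z)|\le y_C|z|+\sqrt{1-y_C^2}\;\tilde w+\frac{3(|z|+4\sqrt L)}{L}. \tag{2.5}
$$
*Here $y_C=|r(C',T)|$, where $C'$ represents $C$ in the net. On the same event,*
$$
\max_{C\in\mathcal A}|Z_C(z)|\le\sqrt{z^2+\tilde w^2}+\frac{3(|z|+4\sqrt L)}{L}. \tag{2.6}
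$$

**Proof.** The variable $\langle v_{C'},W^\circ\rangle$ is $N(0,1-y_C^2)$. With probability at least $1-1/L$, its absolute value is at most $\sqrt{1-y_C^2}\,\tilde w$ for every $C'$ in the net. Inequality (2.3) also holds for $W^\circ$, by the same union bound. Since $\|v_C-v_{C'}\|\le3/L$, we obtain (2.5). The Cauchy–Schwarz inequality gives (2.6). □

Note that $\tilde w^2=w^2+O(\log L)$.

### 2.2. Consistency

**Theorem 2.1.** *Assume* (a) *and* (b). *Let $T\in\mathcal C$, let $K$ be admissible for $T$, and let $w$ be given by* (2.1). *If $\mu\ge(1+\eta)a$ for a fixed $\eta>0$, then*
$$
|r(\hat C,T)|\ge\frac{\mu^2-w^2}{\mu^2+w^2}-o_p(1).
$$
*In particular, this holds with $K=K_T$ and with $K=K_*$.*

**Proof.** Since $T$ is a candidate, $M\ge Z_T=\mu+G$. By (2.4) and Lemma 2.3, every candidate outside $\mathcal N(T)$ has $\psi(Z_C)\le a+\varepsilon\mu+o_p(1)$. Hence $\hat C\in\mathcal N(T)$ with probability tending to one.

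Apply (2.5) to $\mathcal N(T)$ with $z=\mu+G$, and divide by $\mu$. With $x=w/\mu\in[0,1]$ and $y=y_{\hat C}$, this gives
$$
1-y-x\sqrt{1-y^2}\le o_p(1).
$$
The left side is continuous in $(x,y)$ and is positive whenever $0\le y<(1-x^2)/(1+x^2)$. For each $\delta>0$, it is therefore bounded away from zero on the compact set where $0\le x\le1$ and $0\le y\le(1-x^2)/(1+x^2)-\delta$. Thus $y\ge(1-x^2)/(1+x^2)-o_p(1)$. Finally, $|r(\hat C,T)|\ge y-3/L$. □

### 2.3. Power functions under the local alternative

Let $h(z)=P\{M(z)\le c\}$. Since $G$ and $W^\circ$ are independent,
$$
1-\beta(T,\mu)=E\,h(\mu+G). \tag{2.7}
$$

**Lemma 2.5.** *Assume* (a), (b) *and* (c). *Let $K$ be admissible for $T$, and let $b$ be given by* (2.1).

(i) *$h(z)\le1-\alpha+o(1)$ uniformly in $|z|\le2a$.*

(ii) *For each fixed $\delta>0$, $h(z)\ge1-\alpha-o(1)$ uniformly in $|z|\le b-\delta$.*

(iii) *If $0\le x\le2a$ and $\sup_{z>x}h(z)\to0$, then $\beta(T,\mu)\ge F_x(\mu)-o(1)$ uniformly in $\mu\ge0$.*

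**Proof.** Work on the event that $|G|\le b/2$ and that (2.6) holds for $\mathcal A=\mathcal N(T)$. Its probability tends to one.

For $|z|\le b-\delta$ we have $z^2+\tilde w^2\le a^2-\delta b+O(\log L)$. Since $b/a$ is bounded away from zero and $c=a+o(1)$, it follows that
$$
\max_{C\in\mathcal N(T)}|Z_C(z)|\le a-\frac{\delta b}{2a}+o(1)<c\qquad\text{for all }|z|\le b-\delta. \tag{2.8}
$$
In particular, this holds at $z=G$.

If $|z|\le2a$ and $M(z)\le c$, then (2.4) and (2.8) give $M(G)\le c+3\varepsilon a$. If $|z|\le b-\delta$ and $M(G)\le c-3\varepsilon a$, then they give $M(z)\le c$. By Lemma 2.3, both events concerning $M(G)$ have probability $1-\alpha+o(1)$. This proves (i) and (ii).

For (iii), equation (2.7) and part (i) give
$$
1-\beta(T,\mu)\le(1-\alpha+o(1))\,\Phi(x-\mu)+\Phi(-2a)+\sup_{z>x}h(z),
$$
which is the claim. □

**Theorem 2.2.** *Assume* (a), (b) *and* (c). *Let $K$ be admissible for $T$, for example $K=K_T$, and let $b$ be given by* (2.1). *Uniformly in $\mu\ge0$,*
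$$
\beta(T,\mu)\le F_b(\mu)+o(1)\le F_{b_*}(\mu)+o(1).
$$
*If $T\in\mathcal C$, then also $\beta(T,\mu)\ge F_a(\mu)-o(1)$.*

**Proof.** By (2.7) and Lemma 2.5(ii),
$$
1-\beta(T,\mu)\ge(1-\alpha-o(1))\,P(|\mu+G|\le b-\delta)=(1-\alpha)\Phi(b-\delta-\mu)-o(1).
$$
Since $\delta>0$ is arbitrary and $\Phi$ is Lipschitz, the upper bound follows.

If $T\in\mathcal C$, then $Z_T(z)=z$, so $h(z)=0$ for $z>c$. Lemma 2.5(iii) with $x=c=a+o(1)$ gives the lower bound. □

The upper bound does not require $T$ to be a candidate. The two bounds coincide when $K=1$ is admissible. This yields an analogue, for circular windows on irregular maps, of the lattice power curve in [11].

**Corollary 2.1.** *Assume* (a) *and* (b). *Suppose that doubling the radius of any ball centered at a unit multiplies its population by at most $L^B$, for a constant $B$. Then $\beta(T,\mu)=F_a(\mu)+o(1)$ uniformly in $T\in\mathcal C$ and $\mu\ge0$. If $\mu\ge(1+\eta)a$ for a fixed $\eta>0$, then also $|r(\hat C,T)|\to1$ in probability.*

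**Proof.** Represent by balls the members of $\mathcal N(T)$ that meet $T$; they include $T$ itself. Let the largest of these balls have center $x$ and radius $R$. All of them lie within distance $5R$ of $x$. By Lemma 2.2(i), the ball of radius $5R$ about $x$ has share at most $4L^{3B+4}p_T$. So $K=1$ is admissible by Lemma 2.2(iii), and Theorems 2.1 and 2.2 apply. □

## 3. Designed maps and special cases

### 3.1. Maps that attain the bounds

Assume (a), let $D$ be as in (b), and fix $\eta>0$. Choose integers $k$ and $k'$ with
$$
m^\eta D\le k\le m^{1-\eta},\qquad 1\le k'\le m/4. \tag{3.1}
$$
The cluster $T_1$ will have $k$ units of population $1$, and every other unit will have population $D$. Thus $n=k+(m-k)D=(1+o(1))mD$ and $p_{T_1}=O(m^{-\eta})$.

In this subsection $w$ and $b$ are given by (2.1) with
$$
K=K_{T_1}=\min\{k,(n/k)^\kappa\}\ge m^\eta/2 .
$$
Both $w/a$ and $b/a$ are bounded away from $0$ and $1$. By (b), the choice $k=\lceil K_*\rceil$ satisfies (3.1) for some $\eta>0$. It gives $K=(1+o(1))K_*$, so that $w=w_*+o(1)$ and $b=b_*+o(1)$.

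The map depends on a parameter $\rho$, which may vary with $m$ but is bounded away from $0$ and $1$. Put
$$
q=\lfloor K^{1/\kappa}/L\rfloor,\qquad g=\Big\lceil\frac{(\rho^{-2}-1)k}{\kappa D}\Big\rceil .
$$
Then $q^\kappa\le k$ and $\kappa qg=O(qk/D)=O(m/L)$.

In the plane, the map has a row of units inside $T_1$ facing a parallel row of $q$ towns, each with $g$ units. In higher dimensions the towns lie on $\kappa$ skew lines, a familiar source of large Delaunay triangulations.

*The cluster $T_1$.* Write $\mathbb R^d=\mathbb R^{d-\kappa}\times\mathbb R^\kappa$, and let $e_1,\dots,e_\kappa$ be the standard basis of $\mathbb R^\kappa$. Since $d-\kappa\ge\max(1,\kappa-1)$, there are affinely independent unit vectors $u_1,\dots,u_\kappa\in\mathbb R^{d-\kappa}$. For $\sigma>0$, define the sites
$$
y_{li}=(u_l,\;\sigma i\,e_l),\qquad 1\le l\le\kappa,\quad 1\le i\le q .
$$
For $\mathbf j=(j_1,\dots,j_\kappa)\in\{1,\dots,q\}^\kappa$, let $\zeta_{\mathbf j}$ be the solution of least norm of
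$$
2\langle\zeta,u_l-u_1\rangle=\sigma^2(j_1^2-j_l^2),\qquad l=2,\dots,\kappa .
$$
When $\kappa=1$, this means $\zeta_{\mathbf j}=0$. Put $x_{\mathbf j}=(\zeta_{\mathbf j},\sigma\mathbf j)$. Expanding the square gives
$$
|x_{\mathbf j}-y_{li}|^2=R_{\mathbf j}^2+\sigma^2(j_l-i)^2, \tag{3.2}
$$
where $R_{\mathbf j}^2=1+|\zeta_{\mathbf j}|^2+\sigma^2|\mathbf j|^2-2\langle\zeta_{\mathbf j},u_1\rangle-\sigma^2j_1^2$ does not depend on $l$ or $i$.

Take $\sigma$ so small that every $x_{\mathbf j}$ is at distance less than $1/10$ from the origin, and every $y_{li}$ is at distance less than $1/10$ from $(u_l,0)$. Place $q^\kappa$ units of $T_1$ at the points $x_{\mathbf j}$. Place its remaining units at distinct points $(0,-se_1)$ with $0<s<1/10$.

*The towns.* Near each site $y_{li}$, and still at distance less than $1/10$ from $(u_l,0)$, place a town $H_{li}$ of $g$ units. By (3.2), we can put these units so close to their sites that the ball with center $x_{\mathbf j}$ and squared radius $R_{\mathbf j}^2+\sigma^2/2$ cuts out exactly
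$$
C_{\mathbf j}=T_1\cup H_{1j_1}\cup\dots\cup H_{\kappa j_\kappa}.
$$
A ball of radius $1/5$ about any unit of $T_1$ cuts out $T_1$. These sets have shares $O(m^{-\eta})$, so they are all candidates.

*The line.* Fix a unit vector $e\in\mathbb R^d$. Place the remaining $m'=(1-o(1))m$ units at $(3m+i)e$, $i=1,\dots,m'$. Let $T_2$ consist of the last $k'$ of them. It is a candidate centered at the last unit.

A ball centered on the line that contains a unit off the line contains the whole line. A ball centered off the line that meets $T_2$ contains the first $m'-k'$ units of the line. Both have share greater than $1/2$. Therefore:

(∗) *A candidate that is centered on the line, or that meets $T_2$, consists of consecutive units of the line.*

**Lemma 3.1.** *On this map, take $T=T_1$. There is a number $r_0=\rho+O(m^{-\eta})$ such that*
$$
\max_{\mathbf j}Z_{C_{\mathbf j}}(z)=r_0z+\sqrt{1-\rho^2}\;w+o_p(1),
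$$
*where the remainder does not depend on $z$.*

**Proof.** For $E\subseteq S$, let $\tilde v_E$ be the unit vector with coordinates $\sqrt{p_i/p_E}\,I_{i\in E}$. By (2.2), $\|v_E-\tilde v_E\|\le2\sqrt{p_E}$. The ratio $\rho_0^2=p_{T_1}/p_{C_{\mathbf j}}=k/(k+\kappa gD)$ equals $\rho^2+O(m^{-\eta})$, and
$$
\tilde v_{C_{\mathbf j}}=\rho_0\tilde v_{T_1}+\sqrt{\frac{1-\rho_0^2}{\kappa}}\sum_{l=1}^{\kappa}\tilde v_{H_{lj_l}} .
$$
Hence
$$
v_{C_{\mathbf j}}=\rho v_{T_1}+\sqrt{\frac{1-\rho^2}{\kappa}}\sum_{l=1}^{\kappa}\tilde v_{H_{lj_l}}+\Delta_{\mathbf j},\qquad\|\Delta_{\mathbf j}\|=O(m^{-\eta/2}).
$$
A union bound gives $\max_{\mathbf j}|\langle\Delta_{\mathbf j},W\rangle|=o_p(1)$. By (1.1), $r_0=r(C_{\mathbf j},T_1)$ is the same for all $\mathbf j$ and equals $\rho+O(m^{-\eta})$. Also $Z_{C_{\mathbf j}}(z)=\langle v_{C_{\mathbf j}},W\rangle+r_0(z-G)$. Therefore
$$
\max_{\mathbf j}Z_{C_{\mathbf j}}(z)=r_0z+\sqrt{\frac{1-\rho^2}{\kappa}}\sum_{l=1}^{\kappa}\max_{i\le q}\langle\tilde v_{H_{li}},W\rangle+o_p(1).
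$$
The towns are disjoint, so the variables $\langle\tilde v_{H_{li}},W\rangle$ are independent and standard normal. Each of the $\kappa$ maxima is thus $\sqrt{2\log q}+o_p(1)$. Finally, $\kappa\log q=\log K-O(\log L)$, so $\sqrt{2\kappa\log q}=w+o(1)$. □

**Theorem 3.1.** *Assume* (a), (b) *and* (3.1). *On the map above with $\rho=b/a$, uniformly in $\mu\ge0$,*
$$
\beta(T_1,\mu)=F_b(\mu)+o(1),\qquad\beta(T_2,\mu)=F_a(\mu)+o(1).
$$
*In particular, for $k=\lceil K_*\rceil$, the curves $F_{b_*}$ and $F_a$ of Theorem 2.2 are attained on the same map.*

**Proof.** The upper bound for $T_1$ is Theorem 2.2. For the lower bound, fix $\delta>0$. Since $\sqrt{1-\rho^2}=w/a$, Lemma 3.1 gives
$$
\max_{\mathbf j}Z_{C_{\mathbf j}}(b+\delta)=\frac{b(b+\delta)+w^2}{a}+o_p(1)=a+\frac{\delta b}{a}+o_p(1).
$$
This exceeds $c$ with probability tending to one. The maximum is increasing in $z$, so $\sup_{z>b+\delta}h(z)\to0$. Apply Lemma 2.5(iii) and let $\delta\downarrow0$.

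By (∗) and Lemma 2.2(i), every member of $\mathcal N(T_2)$ that meets $T_2$ lies among the last $(4L^4+1)k'$ units of the line. So $K=1$ is admissible for $T_2$ by Lemma 2.2(iii), and Theorem 2.2 gives the second equality. □

The same design, with a different $\rho$, shows that Theorem 2.1 is sharp in the plane.

**Theorem 3.2.** *Assume* (a), (b) *and* (3.1), *with $d=2$. Fix $\rho\in(0,1)$, and suppose that $\mu\ge(1+\eta)a$ and*
$$
\limsup_{m\to\infty}\frac{\mu^2-w^2}{\mu^2+w^2}<\rho .
$$
*The towns can be placed so that, when $T=T_1$, with probability tending to one,*
$$
\hat C\supseteq T_1,\qquad p_{\hat C}\ge p_{T_1}/\rho^2,\qquad 0<r(\hat C,T_1)\le\rho .
$$

**Proof.** Here $\kappa=1$. Take $u_1=1$, so that the centers are $(0,\sigma j)$ and the sites are $(1,\sigma j)$. Write $H_j$ for the towns and $C_j=T_1\cup H_j$. Put the units of $H_j$ on the circle of radius $1$ about $(0,\sigma j)$. Seen from each remaining unit $(0,-s)$ of $T_1$, the first site is strictly the nearest. We take the towns so tight that, from each such unit, all of $H_1$ is nearer than every unit of the other towns.

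The hypothesis implies that $\mu=O(a)$ and that $\rho\mu+\sqrt{1-\rho^2}\,w\ge\mu+2\delta a$ for some fixed $\delta>0$. By Lemma 3.1, $M\ge\mu+\delta a$ with probability tending to one.

Candidates outside $\mathcal N(T_1)$ have $\psi(Z_C)\le a+o_p(1)$, by (2.4) and Lemma 2.3. The members of $\mathcal N(T_1)$ contained in $C_1$ have a net of size at most $L^A$, by Lemmas 2.2(i) and 2.1(ii). By (2.6), they have $|Z_C|\le\mu+o_p(a)$. With probability tending to one, therefore, $\hat C$ belongs to $\mathcal N(T_1)$ and is not contained in $C_1$.

We claim that every such candidate $C$ contains some $C_j$. By Lemma 2.2(i), $C$ meets $T_1$ and $p_C\le4L^4p_{T_1}$. By (∗), it is not centered on the line. If it were centered in a town, its radius would exceed $4/5$ and it would contain all the towns. That would give $p_C\ge q(\rho^{-2}-1)p_{T_1}$, which is too large. So its center lies in $T_1$.

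If the center is $(0,\sigma j)$, then the radius is at least $1$, because $C\not\subseteq T_1$. Hence $C\supseteq C_j$. If the center is one of the remaining units, then $C$ contains a unit outside $C_1$, and hence $C\supseteq C_1$. This proves the claim.

Since $p_{C_j}\ge p_{T_1}/\rho^2$ by the choice of $g$, the theorem follows from (1.1). □

### 3.2. Equal populations

Taking $d=2$, $D=1$ and $k=\lceil\sqrt m\,\rceil$ gives $w_*^2=b_*^2=\log m$. The preceding theorems then have the following consequences.

**Corollary 3.1.** *Consider planar maps on which all units have the same population, and let $\mu^2=t\log m$.*

(i) *Fix $1<t<2$ and $1\le\lambda<2/t$. There are maps with two disjoint candidates, of $k$ and $\lfloor\lambda k\rfloor$ units, with the following property. At the relative risk that gives the first candidate strength $\mu$, the power tends to $1$ at the first and to $\alpha$ at the second.*

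(ii) *Fix $t>2$. For every map and every $T\in\mathcal C$, the power tends to $1$ and*
$$
|r(\hat C,T)|\ge\frac{t-1}{t+1}-o_p(1).
$$
*The constant $(t-1)/(t+1)$ cannot be increased.*

**Proof.** In (i), the second candidate has strength $(1+o(1))\sqrt{\lambda t\log m}$, so Theorem 3.1 applies. Part (ii) follows from Theorems 2.1, 2.2 and 3.2. □

With $\lambda=1$, part (i) contradicts [15, Corollary 2.4] for every sufficiently large fixed $m$. With $\lambda>1$, it shows that a more populous cluster with the same relative risk can be harder to detect. For $t$ close to $2$, Theorem 3.2 gives maps on which the reported cluster has almost nine times the population of the true one, or more, although the power tends to one.

For general collections of candidates, which [15] allows, the corollary already fails with nine units.

**Example 3.1.** Take nine equal populations and the two-sided test with the three candidates $T_1=\{1,2,3\}$, $T_2=\{1,4,5\}$ and $C=\{1,4,6\}$. By (1.1), $Z_{T_1}$ is independent of $(Z_{T_2},Z_C)$, and $r(T_2,C)=1/2$.

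Let $\pi(\mu)=P(|\mu+G|\le c)$ and $f(z)=P(|z/2+\sqrt3\,G/2|\le c)$. Let $E_\mu$ denote expectation under $N(\mu,1)$ conditioned on $[-c,c]$. Then
$$
1-\beta(T_1,\mu)=\pi(0)\pi(\mu)E_0f,\qquad 1-\beta(T_2,\mu)=\pi(0)\pi(\mu)E_\mu f .
$$
The function $f$ is strictly decreasing in $|z|$. The density of $|z|$ under $E_\mu$, relative to that under $E_0$, is proportional to $\cosh(\mu z)$, which is strictly increasing in $|z|$. Hence $\beta(T_2,\mu)>\beta(T_1,\mu)$ for every $\mu>0$ and every level.

## 4. Conclusion

Under conditions (a) and (b), the population-adjusted strength of a candidate determines its power only up to the band between $F_a$ and $F_{b_*}$, and neither edge of the band can be improved. The position within the band depends on the windows that are correlated with the cluster. The same windows control the accuracy of the detected cluster. On planar maps with equal populations, strength $(1+\eta)\sqrt{2\log m}$ guarantees detection of every candidate, but no constant multiple of $\sqrt{\log m}$ guarantees that $r(\hat C,T)\to1$.

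The results have three limitations. First, the expected counts tend to infinity before $m$ does, and we have not determined how fast they must grow in a joint limit. Second, the extremal maps are highly irregular, as Corollary 2.1 shows they must be. Third, we have proved sharpness of the accuracy bound only in the plane.

## References

[1] Arias-Castro, E., Candès, E.J. and Durand, A. (2011). Detection of an anomalous cluster in a network. *Ann. Statist.* **39** 278–304.

[2] Chan, H.P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statist. Sinica* **23** 409–428.

[3] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

[4] Clarkson, K.L. and Shor, P.W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4** 387–421.

[5] Dutta, K., Ezra, E. and Ghosh, A. (2016). Two proofs for shallow packings. *Discrete Comput. Geom.* **56** 910–939.

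[6] Gangnon, R.E. (2010). Local multiplicity adjustments for spatial cluster detection. *Environ. Ecol. Stat.* **17** 55–71.

[7] König, C., Munk, A. and Werner, F. (2020). Multidimensional multiscale scanning in exponential families: Limit theory and statistical consequences. *Ann. Statist.* **48** 655–678.

[8] Kou, J. (2017). Identifying the support of rectangular signals in Gaussian noise. arXiv preprint.

[9] Kulldorff, M. (1997). A spatial scan statistic. *Comm. Statist. Theory Methods* **26** 1481–1496.

[10] Mustafa, N.H. (2016). A simple proof of the shallow packing lemma. *Discrete Comput. Geom.* **55** 739–743.

[11] Sharpnack, J. and Arias-Castro, E. (2016). Exact asymptotics for the scan statistic and fast alternatives. *Electron. J. Stat.* **10** 2641–2684.

[12] Stone, C.J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–645.

[13] Waller, L.A., Hill, E.G. and Rudd, R.A. (2006). The geography of power: Statistical performance of tests of clusters and clustering in heterogeneous populations. *Stat. Med.* **25** 853–865.

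[14] Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. *Ann. Statist.* **38** 1010–1033.

[15] Zhang, T. and Lin, G. (2017). Asymptotic properties of spatial scan statistics under the alternative hypothesis. *Bernoulli* **23** 89–109.
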